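# APPROXIMATE CONE CONVEXITY OF SUBMODULAR SET VECTOR FUNCTIONS AND VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Lagrange duality for set functions usually rests on Lyapunov's theorem or on convexity along Morris sequences, and neither applies to a criterion such as the perimeter. We prove a substitute for submodular set vector functions that are lower semicontinuous and bounded below. With p criteria and q integral equalities, a point outside the closure of the upper image is separated from it by a Lagrangian, up to n = p + q − 1 times the mountain-pass barrier of that Lagrangian. The factor n is optimal, and no separability is assumed. For coercive systems of surface energies on a bounded open subset of* $\mathbb R^d$*, a mixture of sets of mean volume V can then be replaced by one set at a cost* $c\,n^{1/d}V^{(d-1)/d}$ *per unit of surface tension, whatever the bulk terms. Our constant c is the best possible for the grid perimeter. For the Euclidean perimeter it is within 15% of the best, and asymptotically best as* $d\to\infty$*. Under coercivity, an approximate multiplier rule follows for all cone-minimal sets, with no constraint qualification.*

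Keywords: Submodular set function, vector optimization, duality gap, energy barrier, Lyapunov's theorem, perimeter.

**Résumé.** – *Pour une fonction vectorielle d'ensemble sous-modulaire, semi-continue inférieurement et minorée, avec p critères et q égalités intégrales, nous démontrons un théorème de séparation dont l'erreur est au plus p + q − 1 fois la barrière d'énergie du lagrangien. Ce facteur est optimal. Pour des systèmes coercifs d'énergies de surface sur un ouvert borné, nous en déduisons une borne de non-convexité indépendante des termes de volume, et optimale pour le périmètre de grille.*

Mots clés : Fonction d'ensemble sous-modulaire, optimisation vectorielle, saut de dualité, barrière d'énergie, périmètre.

## 1. INTRODUCTION

Let $(\Omega,\mathcal A,\mu)$ be a finite measure space. Sets that differ by a null set are identified, and $\mathcal A$ carries the distance $\mu(A\triangle B)$. We fix a nonempty family $\mathcal S\subset\mathcal A$ closed under finite unions and intersections. A function $\Phi:\mathcal S\to\mathbb R$ is *submodular* if
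$$\Phi(A\cup B)+\Phi(A\cap B)\le\Phi(A)+\Phi(B).$$
A *measure* will mean a function $A\mapsto\int_Ag\,d\mu$, with $g$ integrable and scalar or vector valued.

When $\mu$ is atomless, the range of a measure with values in $\mathbb R^q$ is convex, by Lyapunov's theorem [10]. Morris [13] carried duality over to nonadditive functions. He required the convexity inequality along sequences of sets whose indicators converge weakly to $\alpha I_A+(1-\alpha)I_B$. Chou, Hsia and Lee [4], Hsia and Lee [7] and Kouada [8] extended this theory to subfamilies and to vector criteria. Its key fact is that the closure of the set of criterion values becomes convex once the ordering cone is added.

This approach needs arbitrarily fine mixing to be free of cost. If $0<\alpha<1$ and $A\ne B$, the perimeter tends to infinity along every Morris sequence. The perimeter is submodular, however, and so are cut functions and fixed charges. We ask how much cone convexity and duality survive for such criteria.

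The classical answer concerns separable problems. Using the Shapley–Folkman lemma, Aubin and Ekeland [2] bounded the duality gap by about the number of constraints times the nonconvexity of one summand. Udell and Boyd [17] refined their bound. A submodular function has in general no summands. We show that their role is played by the *barrier* of the Lagrangian, the height one must climb to pass from one almost minimizer to another. For one coercive objective and $n$ constraints, our result reads
$$\sup_L\ \inf L\ \le\ \text{optimal value}\ \le\ \sup_L\,\big[\inf L+n\cdot\text{barrier of }L\big],$$
where $L$ ranges over the Lagrangians. The objective and the inequality constraints may all be nonadditive, provided they are submodular, lower semicontinuous and bounded below. With one multiplier and no barrier, this is close to the minimax theorems based on connectedness, such as Ricceri's [14]. With several multipliers the bound fails for general functions (Remark 7 b).

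For the perimeter, the closest earlier results are the following. Without constraints, relaxation is exact by the coarea formula [3]. On an interval, Stromquist and Woodall [15] cut any common fraction of $n$ probability measures with at most $n$ intervals. In dimension $d$, the order $n^{1/d}$ is that of the widths of Gromov and Guth [6], which govern the bisection of $n$ measures. We treat arbitrary mixtures and several surface energies at once, and obtain the exact constant for the grid perimeter.

Several ideas are borrowed. Minimizers of a submodular function form a lattice (Topkis [16]). Selections are built skeleton by skeleton as in Michael [12], and the superposition of $n$ one-parameter families appears in [6]. The fixed point step is the market equilibrium argument of Gale, Nikaidô and Debreu [5]. Averaging over the translates of a test domain is a device of Lieb [9].

As for notation, $xy$ is the scalar product, inequalities between vectors are componentwise, and $e=(1,\dots,1)$. The positive polar of a cone $C$ is $C^*$. We put $[A,B]=\{Z\in\mathcal S:A\subset Z\subset B\}$. A *path* is a continuous map from $[0,1]$ to $\mathcal S$. A *mixture* is a finite family of sets $A_k\in\mathcal S$ with weights $\alpha_k>0$ of sum $1$.

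Section 2 contains the general separation theorem. Section 3 estimates the barrier of surface energies, and Section 4 applies both to vector optimization.

## 2. APPROXIMATE CONE CONVEXITY OF SUBMODULAR SET VECTOR FUNCTIONS

Let $C$ be a closed, convex, pointed cone with $\mathbb R^p_+\subset C\subset\mathbb R^p$. Then $\operatorname{int}C^*$ is nonempty and its elements have positive components. Let $F:\mathcal S\to\mathbb R^p$ have components that are lower semicontinuous and bounded below. We suppose $F$ to be *$C$-submodular*, meaning that $aF$ is submodular for every $a\in C^*$.

Let $m$ be a measure with values in $\mathbb R^q$, where $q\ge0$, and suppose that $n=p+q-1\ge1$. The *upper image* is
$$M=\{(F(A)+c,\ m(A)):A\in\mathcal S,\ c\in C\}.$$
We also fix a measure $\Lambda$ with values in $C$. The main case is $\Lambda=0$, and the general case is needed in Section 3. For $\ell=(a,\xi)\in\operatorname{int}C^*\times\mathbb R^q$ we put
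$$L_\ell=aF+\xi m,\qquad v(\ell)=\inf_{\mathcal S}\,(L_\ell+a\Lambda).$$
The function $v$ is finite and concave on an open convex set, so it is continuous.

**1. Definitions:** Let $\Phi:\mathcal S\to\mathbb R$ be bounded below. A set $A$ is an *$\eta$-minimizer* of $\Phi$ if $\Phi(A)\le\inf\Phi+\eta$.

a) The *barrier* $\beta(\Phi)$ is the infimum of the $\theta\ge0$ with the following property: for some $\eta>0$, any two $\eta$-minimizers are joined by a path on which $\Phi\le\inf\Phi+\theta$.

b) Let $A\subset B$. A *$\theta$-path for $\Phi$* from $A$ to $B$ is a path $\gamma$ in $[A,B]$ with these endpoints such that
$$\Phi(\gamma(t))\le\Phi(Z)+\theta\quad\text{for all }t\text{ and all }Z\in[A,\gamma(t)].$$

c) Let $\lambda$ be a nonnegative measure. The *driven barrier* $\beta(\Phi,\lambda)$ is the infimum of the $\theta\ge0$ with the following property: for some $\eta>0$, any two $\eta$-minimizers $A\subset B$ of $\Phi+\lambda$ are joined by a $\theta$-path for $\Phi$.

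d) $F$ is *coercive* if $\{A\in\mathcal S:eF(A)\le R\}$ is compact for every $R$. □

In a) and c), the infimum of the empty set is $+\infty$. In c), $\Phi$ favours $B$ over $A$ by about $\lambda(B\setminus A)$, so $\lambda$ acts as a driving force for the transition.

**2. Remark:** Let $\Sigma\subset\operatorname{int}C^*$ be compact. The components of its elements are bounded away from $0$, and $F$ is bounded below. Hence $F$ is bounded on $\{A:aF(A)\le R\text{ for some }a\in\Sigma\}$.

It follows that $M$ is closed when $F$ is coercive. Indeed, let $(F(X_j)+c_j,m(X_j))\to(y,z)$ with $c_j\in C$. Then $F(X_j)$ is bounded. Along a subsequence, $X_j\to X\in\mathcal S$ and $F(X_j)\to y'\ge F(X)$. Thus $m(X)=z$ and $y\in y'+C\subset F(X)+C$. □

**3. LEMMA:** *Let $\Phi$ be submodular and bounded below.*

a) *If $A_i$ is an $\eta_i$-minimizer for $i=1,\dots,k$, then $\bigcup A_i$ and $\bigcap A_i$ are $(\sum\eta_i)$-minimizers.*

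b) *If $\gamma$ is a $\theta$-path starting at $A$, and $Z\in\mathcal S$ contains $A$, then $\Phi(Z\cup\gamma(t))\le\Phi(Z)+\theta$ for all $t$.*

c) $\beta(\Phi,0)\le\beta(\Phi)$. □

*Proof:* a) Apply submodularity repeatedly to the nonnegative function $\Phi-\inf\Phi$.

b) Since $Z\cap\gamma(t)\in[A,\gamma(t)]$,
$$\Phi(Z\cup\gamma(t))-\Phi(Z)\le\Phi(\gamma(t))-\Phi(Z\cap\gamma(t))\le\theta .$$

c) Let $\gamma$ join the $\eta$-minimizers $A\subset B$ within $\{\Phi\le\inf\Phi+\theta\}$. By a), the path $(\gamma(t)\cup A)\cap B$ consists of $(\theta+2\eta)$-minimizers, so it is a $(\theta+2\eta)$-path. Here $\eta$ may be taken as small as we wish. □

The next result selects almost minimizers continuously, at the price of one barrier for each dimension of the parameter.

**4. PROPOSITION:** *Let $\Pi\subset\operatorname{int}C^*\times\mathbb R^q$ be a convex polytope of dimension at most $n$. Let $b:\Pi\to\mathbb R$ be continuous, with $b(\ell)\ge\beta(L_\ell,a\Lambda)$ for all $\ell=(a,\xi)\in\Pi$. For every $\varepsilon\in(0,1]$ there is a continuous map $X:\Pi\to\mathcal S$ such that*
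$$L_\ell(X(\ell))\le v(\ell)+n\,b(\ell)+(4n+3)\varepsilon\qquad\text{for all }\ell\in\Pi.\quad□$$

*Proof:* 1. *Choice of a triangulation.* Put $R=\max_\Pi(v+nb)+4n+3$ and
$$\mathcal B=\{A\in\mathcal S:L_\ell(A)\le R\text{ for some }\ell\in\Pi\}.$$
By Remark 2, $F$ is bounded on $\mathcal B$. The functions
$$\ell\mapsto L_\ell(A),\qquad \ell\mapsto L_\ell(A)+a\Lambda(A)\qquad(A\in\mathcal B)\tag{1}$$
are therefore equicontinuous.

For each $\ell\in\Pi$ choose $\eta_\ell>0$ such that any two nested $\eta_\ell$-minimizers of $L_\ell+a\Lambda$ are joined by a $(b(\ell)+\varepsilon)$-path for $L_\ell$. Put $\delta_\ell=\min\{\varepsilon,\eta_\ell/(3n+3)\}$. Let $U_\ell$ be an open neighbourhood of $\ell$ in $\Pi$ on which $b$, $v$ and all the functions (1) oscillate by at most $\delta_\ell$.

Extract a finite subcover, and let $\delta$ be the least of the corresponding $\delta_\ell$. Triangulate $\Pi$ so finely that, for every simplex $\tau$, the union of the simplices containing $\tau$ lies in a member $U_{\ell(\tau)}$ of this subcover.

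2. *Vertices and paths.* At each vertex $o=(a,\xi)$ choose a $\delta$-minimizer $X(o)$ of $L_o+a\Lambda$. It belongs to $\mathcal B$, because $a\Lambda\ge0$. For a simplex $\tau$ of positive dimension, let $A_\tau$ and $B_\tau$ be the intersection and the union of the sets $X(o)$ over its vertices.

At the parameter $\ell(\tau)$, each of these sets $X(o)$ is a $3\delta_{\ell(\tau)}$-minimizer, and there are at most $n+1$ of them. By Lemma 3 a), $A_\tau$ and $B_\tau$ are $\eta_{\ell(\tau)}$-minimizers at that parameter. We may thus choose a $(b(\ell(\tau))+\varepsilon)$-path $\gamma_\tau$ for $L_{\ell(\tau)}$ from $A_\tau$ to $B_\tau$.

3. *Extension.* We extend $X$ by induction on the dimension, so that $X(\tau)\subset[A_\tau,B_\tau]$. Suppose $X$ is defined on $\partial\tau$. Its values there lie in $[A_\tau,B_\tau]$. With $c_\tau$ the barycentre of $\tau$, set
$$X\big((1-t)s+t\,c_\tau\big)=X(s)\cup\gamma_\tau(t),\qquad s\in\partial\tau,\quad0\le t\le1.$$
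The right side is continuous in $(s,t)$. It equals $X(s)$ for $t=0$, and it equals $B_\tau$ for $t=1$, whatever $s$. So it defines a continuous extension to $\tau$, with values in $[A_\tau,B_\tau]$.

4. *Estimate.* Fix $\ell\in\Pi$. If $\ell$ is a vertex, the required inequality is clear. Otherwise the construction gives
$$X(\ell)=X(o)\cup\gamma_{\tau_1}(t_1)\cup\dots\cup\gamma_{\tau_k}(t_k),$$
where $\tau_1\subsetneq\dots\subsetneq\tau_k$ are simplices of positive dimension, $o$ is a vertex of $\tau_1$, and $\ell\in\tau_k$. In particular $k\le n$, and $\ell\in U_{\ell(\tau_j)}$ for all $j$. Put $Z_0=X(o)$ and $Z_j=Z_{j-1}\cup\gamma_{\tau_j}(t_j)$. We claim that
$$L_\ell(Z_j)\le v(\ell)+j\,b(\ell)+(4j+3)\varepsilon.\tag{2}$$

For $j=0$ this holds because $o$ and $\ell$ both lie in $U_{\ell(\tau_1)}$. Assume (2) for $j-1$, so that $Z_{j-1}\in\mathcal B$, and write $\ell'=\ell(\tau_j)$. Since $Z_{j-1}\supset X(o)\supset A_{\tau_j}$, Lemma 3 b) gives
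$$L_{\ell'}(Z_j)\le L_{\ell'}(Z_{j-1})+b(\ell')+\varepsilon\le L_\ell(Z_{j-1})+b(\ell)+3\varepsilon\le R.$$
Hence $Z_j\in\mathcal B$, and so $L_\ell(Z_j)\le L_{\ell'}(Z_j)+\varepsilon$. This proves (2), and the case $j=k$ proves the proposition. □

**5. THEOREM (separation):** *If $(y,z)\notin\overline M$, there is $\ell=(a,\xi)\in\operatorname{int}C^*\times\mathbb R^q$ such that*
$$ay+\xi z<\inf_{\mathcal S}(L_\ell+a\Lambda)+n\,\beta(L_\ell,a\Lambda).$$
*In particular, there is such an $\ell$ with*
$$ay+\xi z<\inf_{\mathcal S}L_\ell+n\,\beta(L_\ell).\quad□$$

*Proof:* The second assertion follows from the first with $\Lambda=0$, by Lemma 3 c). Suppose that the first inequality fails for every $\ell$. Then the continuous function
$$b(\ell)=\big(ay+\xi z-v(\ell)\big)/n$$
satisfies $b(\ell)\ge\beta(L_\ell,a\Lambda)$. We show that $(y,z)\in\overline M$.

1. Let $\Sigma_j$ be the convex hull of the first $j$ terms of a dense sequence in $\{a\in\operatorname{int}C^*:ae=1\}$. The polytope $\Pi_j=\Sigma_j\times[-j,j]^q$ has dimension at most $n$. Fix $j$. Proposition 4 provides a continuous $X:\Pi_j\to\mathcal S$ with
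$$a\big(F(X(\ell))-y\big)+\xi\big(m(X(\ell))-z\big)\le1/j\qquad(\ell\in\Pi_j).$$

2. The components of $F\circ X$ are lower semicontinuous and bounded below. So $F\circ X$ is the pointwise limit of an increasing sequence of continuous maps $f^k:\Pi_j\to\mathbb R^p$. The maps
$$H^k(\ell)=\big(f^k(\ell)-y,\ m(X(\ell))-z\big)$$
are continuous. They satisfy $\ell\,H^k(\ell)\le1/j$, because $a\ge0$.

By Brouwer's theorem, the map sending $\ell$ to the nearest point of $\Pi_j$ to $\ell+H^k(\ell)$ has a fixed point $\ell^k$. The characterization of nearest points gives
$$\ell\,H^k(\ell^k)\le\ell^k H^k(\ell^k)\le1/j\qquad\text{for all }\ell\in\Pi_j.$$
By monotonicity, $\ell\,H^i(\ell^k)\le1/j$ whenever $i\le k$. Let $\ell^*$ be a cluster point of $(\ell^k)$, and put $X_j=X(\ell^*)$. Letting first $k$ and then $i$ tend to infinity, we obtain
$$a\big(F(X_j)-y\big)+\xi\big(m(X_j)-z\big)\le1/j\qquad\text{for all }(a,\xi)\in\Pi_j.\tag{3}$$

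3. Take $a\in\Sigma_1$ and $\xi=0$ in (3). By Remark 2, $F(X_j)$ is bounded, and along a subsequence it converges to some $y'$. Maximizing (3) over $\xi$ shows that $j\,|m(X_j)-z|$ is bounded, so $m(X_j)\to z$.

Finally, (3) with $\xi=0$ gives $a(y-y')\ge0$ for all $a\in\bigcup\Sigma_j$, and hence for all $a\in C^*$. Thus $y-y'\in C$. The points $(F(X_j)+y-y',m(X_j))$ then belong to $M$ and converge to $(y,z)$ along the subsequence. □

**6. COROLLARY:** *Suppose that some $b\in C$ satisfies $\beta(L_\ell,a\Lambda)\le ab$ for all $\ell=(a,\xi)$. Then, for every mixture,*
$$\Big(\sum\alpha_k\,(F+\Lambda)(A_k)+nb,\ \ \sum\alpha_k\,m(A_k)\Big)\in\overline M.$$
*In particular, if $\beta(L_\ell)\le ab$ for all $\ell$, then $\overline{\operatorname{co}}\,M+(nb,0)\subset\overline M$. If all the barriers vanish, $\overline M$ is convex.* □

*Proof:* The displayed point $(y,z)$ satisfies $ay+\xi z\ge v(\ell)+n\,ab$ for all $\ell$. By Theorem 5 it lies in $\overline M$. The other statements are the case $\Lambda=0$. □

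**7. Remarks:** The cube $[0,1]^N$ is one of our families $\mathcal S$, if $x$ is identified with the subset $\bigcup_j[j-1,j-1+x_j]$ of $[0,N]$. Linear functions of $x$ are then measures, and $F$ is automatically coercive.

a) *The factor $n$ is optimal for all $p$ and $q$.* Let $F_1(x)=\sum f_j(x_j)$, and let the other criteria and $m$ be linear. Let $\rho$ be the supremum of
$$f_j(ts+(1-t)s')-tf_j(s)-(1-t)f_j(s')$$
over all $j$ and all $s,s',t\in[0,1]$. Moving one coordinate at a time shows that $\beta(L_\ell)\le a_1\rho$. Corollary 6 thus gives the error $n\rho$ on $F_1$, the bound known from [2, 17] for scalar summands.

Now take $C=\mathbb R^p_+$ and $N=n$. Let $f_j(0)=0$ and $f_j(s)=1$ for $s>0$, so that $\rho=1$. Let the other criteria be $-x_1,\dots,-x_{p-1}$, and let $m=(x_p,\dots,x_n)$. Mix $e$ and $0$ with weights $\alpha$ and $1-\alpha$. The mean of $F_1$ is $\alpha n$, whereas $F_1(x)=n$ whenever $x\ge\alpha e$. The error $(1-\alpha)n$ tends to $n\rho$ as $\alpha\to0$.

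b) *Submodularity cannot be omitted.* On $[0,1]^2$ take $m(x)=x$ and $F(x)=\max\{0,\frac14-|x-e/2|\}$. The minimizers of any $L_\ell$ form a vertex, an edge, or the complement of an open disc. By continuity and compactness, every $\beta(L_\ell)$ is zero. Yet $M$ is closed and not convex.

c) *Finite ground sets.* Let $F_1,\dots,F_p$, with $p\ge2$, be submodular on the subsets of $\{1,\dots,N\}$. Suppose each changes by at most $1$ when one element is added. Let $\beta^\circ(aF)$ be the least height above $\min aF$ at which all minimizers are connected by adding or removing one element at a time. Then
$$\min_A\max_iF_i(A)\le\sup_{a>0,\ ae=1}\Big[\min_AaF(A)+(p-1)\big(\beta^\circ(aF)+1\big)\Big].$$
Indeed, the functions $\tilde F_i(x)=F_i(\{j:x_j>0\})+\#\{j:0<x_j<1\}$ are submodular and lower semicontinuous on the cube. Paths along edges give $\beta(a\tilde F)\le\beta^\circ(aF)+1$. Apply Theorem 5 with $C=\mathbb R^p_+$ to $y=te$, for any $t$ below the left side. □

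## 3. SURFACE ENERGIES

In this section $\Omega$ is a nonempty bounded open subset of $\mathbb R^d=\mathbb R^{d-1}\times\mathbb R$, and $\mu$ is Lebesgue measure. Let $\mathcal P$ be the family of sets of finite perimeter in $\Omega$. For $A\in\mathcal P$, $\partial^*A$ is the reduced boundary in $\Omega$ and $\nu_A$ its unit normal. The points of $\Omega$ at which $A$ has density $1$ or $0$ form the sets $A^1$ and $A^0$.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, and put $P(A)=\int_{\partial^*A}\|\nu_A\|\,d\mathcal H^{d-1}$. The $\ell^1$ norm gives the *grid perimeter*. The Wulff shape of the norm is
$$\Gamma=\{x:x\zeta\le\|\zeta\|\text{ for all }\zeta\}.$$
Let $\Gamma'$ be its projection on $\mathbb R^{d-1}$. Bars denote volume in the relevant dimension. The right cylinder over $\Gamma'$ circumscribed about $\Gamma$ has volume
$$\omega=2\,\|(0,1)\|\,|\Gamma'|.$$
For $d=1$, the space $\mathbb R^{d-1}$ is a point of measure $1$, and the lateral boundaries below are empty.

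**8. Definition:** A *surface energy of tension at most $\sigma$* is a function on $\mathcal P$ of the form
$$\Phi(A)=c+\int_Ag\,d\mu+\int_{\partial^*A}w(x,\nu_A(x))\,d\mathcal H^{d-1}(x).$$
Here $c\in\mathbb R$, $g\in L^1(\Omega)$, $w$ is continuous, and each $w(x,\cdot)$ is a seminorm with $w(x,\zeta)\le\sigma\|\zeta\|$. The energy is *elliptic* if also $w(x,\zeta)\ge\sigma'\|\zeta\|$ for some $\sigma'>0$. □

Surface energies are bounded below, submodular ([11], Theorem 16.3) and lower semicontinuous ([1], Theorem 2.38). Elliptic ones have compact sublevel sets ([1], Theorem 3.39).

For $r>0$ and $s\in\mathbb R^{d-1}$, consider the tube $T_s=(s+r\operatorname{int}\Gamma')\times\mathbb R$.

**9. LEMMA:** *Let $\Phi$ be a surface energy of tension at most $1$. Let $Y\subset B$ belong to $\mathcal P$, and put $E=B\setminus Y$.*

a) *For every $S\in\mathcal P$,*
$$\Phi(Y\cup(E\cap S))+\Phi(Y\cup(E\setminus S))\le\Phi(Y)+\Phi(B)+2\int_{\partial^*S\cap E^1}\|\nu_S\|\,d\mathcal H^{d-1}.$$

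b) *With $h=(d-1)/r$,*
$$\int_{\mathbb R^{d-1}}\big[\Phi(Y\cup(E\cap T_s))-\Phi(Y)\big]\,ds\le|r\Gamma'|\,\big[\Phi(B)-\Phi(Y)+h\,\mu(E)\big].\quad□$$

*Proof:* The constant and the bulk term contribute equally to both sides, so we omit them. Write $\Phi(A;N)$ for the surface integral over $\partial^*A\cap N$. Let $b^\pm,y^\pm\in\{0,1\}$ be the inner and outer traces of $I_B$ and $I_Y$ on $\partial^*S$. The gluing formula ([1], Theorem 3.84) gives
$$\Phi\big((B\cap S)\cup(Y\setminus S)\big)=\Phi(B;S^1)+\Phi(Y;S^0)+\int_{\partial^*S}|b^+-y^-|\,w(x,\nu_S)\,d\mathcal H^{d-1}.\tag{4}$$
This holds for any two sets of $\mathcal P$ in the roles of $B$ and $Y$, including two equal sets.

a) Apply (4) to the four sets in the statement. The left side minus $\Phi(Y)+\Phi(B)$ is the integral over $\partial^*S$ of $w(x,\nu_S)$ times
$$|b^+-y^-|+|y^+-b^-|-|b^+-b^-|-|y^+-y^-|.$$
This expression vanishes if $b^+=y^+$ or $b^-=y^-$. Otherwise it equals $2$, and the point belongs to $E^1$.

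b) By (4) and the triangle inequality,
$$\Phi(Y\cup(E\cap T_s))-\Phi(Y)\le\Phi(B;T_s)-\Phi(Y;T_s)+\int_{(\partial T_s\cap\Omega)\setminus E^0}\|\nu_{T_s}\|\,d\mathcal H^{d-1}.$$
Integrate in $s$ and use Fubini's theorem. The first two terms give $|r\Gamma'|(\Phi(B)-\Phi(Y))$. The last gives
$$\mu(E)\int_{\partial(r\Gamma')}\|(\nu,0)\|\,d\mathcal H^{d-2}=\mu(E)\,(d-1)\,r^{d-2}|\Gamma'|,$$
because $\|(\cdot,0)\|$ is the support function of $\Gamma'$. □

We now bound the driven barrier independently of the bulk term.

**10. PROPOSITION:** *Let $A^-\subset A^+$ belong to $\mathcal P$, and let $\mathcal S=\{A\in\mathcal P:A^-\subset A\subset A^+\}$. Let $\Phi$ be an elliptic surface energy of tension at most $\sigma$, restricted to $\mathcal S$. If $r>0$ and $\kappa>(d-1)/r$, then*
$$\beta(\Phi,\sigma\kappa\mu)\le\sigma\,\omega\,r^{d-1}.\quad□$$

*Proof:* We may take $\sigma=1$. Put $h=(d-1)/r$ and $\theta=\omega r^{d-1}$. Let $A\subset B$ be $\eta$-minimizers of $\Phi+\kappa\mu$. Then
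$$\Phi(B)+\kappa\,\mu(B\setminus Z)\le\Phi(Z)+\eta\qquad(Z\in[A,B]).\tag{5}$$
We construct a $(\theta+O(\eta))$-path from $A$ to $B$. The implied constants depend only on $r$, $\kappa$ and the norm, so this proves the proposition.

Call $Y\in[A,B]$ *stable* if it minimizes $\Phi$ on $[A,Y]$. The set $A$ is stable. If $Y$ is stable, submodularity gives
$$\Phi(Z\cup Y)\le\Phi(Z)+\Phi(Y)-\Phi(Z\cap Y)\le\Phi(Z)\qquad(Z\in[A,B]).\tag{6}$$

1. *Growth in one tube.* Let $Y$ be stable, and suppose that
$$\Phi(Y)>\Phi(B)+h\,\mu(B\setminus Y)+\eta.\tag{7}$$
The integrand in Lemma 9 b) vanishes unless $T_s$ meets $\Omega$, which confines $s$ to a bounded set. So some $s$ satisfies
$$\Phi(Y\cup(B\cap T_s))\le\Phi(Y)-c_0\eta,$$
where $c_0>0$ depends only on $\Omega$ and $r\Gamma'$.

By ellipticity, $\Phi$ has a minimizer $Y'$ on $[Y,Y\cup(B\cap T_s)]$, and $\Phi(Y')\le\Phi(Y)-c_0\eta$. For $Z\in[A,Y']$, (6) gives $\Phi(Y')\le\Phi(Z\cup Y)\le\Phi(Z)$. Hence $Y'$ is stable.

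Join $Y$ to $Y'$ by the sets $Y_t=Y\cup(Y'\cap\{x_d<t\})$. Let $Z\in[A,Y_t]$, and put $Z'=Z\cup Y$. Apply Lemma 9 a) to $Z'\subset Y'$ and $S=\Omega\cap\{x_d<t\}$. Its first set is $Y_t$. Its second set lies in $[Y,Y']$, so its energy is at least $\Phi(Y')$. Since $Y'\setminus Z'\subset T_s$, the last term of the lemma is at most $2\|(0,1)\|\,|r\Gamma'|=\theta$. With (6), we get
$$\Phi(Y_t)\le\Phi(Z')+\theta\le\Phi(Z)+\theta.$$
This is the inequality required of a $\theta$-path.

2. *End of the growth.* Start from $Y=A$, and repeat part 1 as long as (7) holds. Each step lowers $\Phi$ by at least $c_0\eta$, so after finitely many steps we reach a stable $Y$ for which (7) fails. Put $E=B\setminus Y$. Comparing with (5) for $Z=Y$, we find $(\kappa-h)\mu(E)\le2\eta$. Thus
$$\mu(E)=O(\eta),\qquad\Phi(Y)\le\Phi(B)+O(\eta).\tag{8}$$

3. *Filling the remainder.* Tile $\mathbb R^{d-1}$ by a grid of cubes of volume $|r\Gamma'|$, and consider the vertical columns over them. By averaging over translations and using (8), we may place the grid so that the walls of the columns meet $E^1$ in a set of $\mathcal H^{d-1}$-measure $O(\eta)$.

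Fill the finitely many columns that meet $\Omega$ one after another, each from bottom to top. This gives a path $S_t$ from $\emptyset$ to $\Omega$ in $\mathcal P$. At each time, $\partial^*S_t$ lies in the walls and in one horizontal section of one column. The path $\gamma(t)=Y\cup(E\cap S_t)$ joins $Y$ to $B$.

By (5), $\Phi(Y\cup(E\setminus S_t))\ge\Phi(B)-\eta$. Lemma 9 a), (8) and (5) now give, for every $Z\in[A,B]$,
$$\Phi(\gamma(t))\le\Phi(Y)+\theta+O(\eta)\le\Phi(B)+\theta+O(\eta)\le\Phi(Z)+\theta+O(\eta).$$
The paths of part 1 followed by $\gamma$ form the required path. □

**11. THEOREM:** *Let $F_1,\dots,F_p$ be surface energies of tensions at most $\sigma_1,\dots,\sigma_p$, and suppose that their sum is elliptic. Let $m$ be a measure with values in $\mathbb R^q$, and let $n=p+q-1\ge1$. For a mixture of sets $A_k\in\mathcal P$, put*
$$A^-=\bigcap A_k,\qquad A^+=\bigcup A_k,\qquad V=\sum\alpha_k\,\mu(A_k\setminus A^-).$$
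*Then there is $X\in\mathcal P$ with $A^-\subset X\subset A^+$ such that $m(X)=\sum\alpha_k\,m(A_k)$ and*
$$F_i(X)\le\sum_k\alpha_k\,F_i(A_k)+\sigma_i\,d\,(n\omega)^{1/d}\,V^{(d-1)/d}\qquad(i=1,\dots,p).\quad□$$

*Proof:* If $V=0$, take $X=A^-$. Otherwise let $\mathcal S$ be as in Proposition 10, and let $C=\mathbb R^p_+$ and $\sigma=(\sigma_1,\dots,\sigma_p)$. The function $F$ is coercive, so $M$ is closed. For $r>0$ and $\kappa>(d-1)/r$, put
$$\Lambda(A)=\kappa\,\mu(A\setminus A^-)\,\sigma,\qquad b=\omega r^{d-1}\sigma.$$

Every $L_\ell$ is an elliptic surface energy of tension at most $a\sigma$. On $\mathcal S$, the measure $a\Lambda$ differs from $(a\sigma)\kappa\mu$ by a constant. Proposition 10 therefore gives $\beta(L_\ell,a\Lambda)\le ab$. By Corollary 6,
$$\Big(\sum\alpha_kF(A_k)+(\kappa V+n\omega r^{d-1})\,\sigma,\ \ \sum\alpha_k\,m(A_k)\Big)\in M.$$
Since $M$ is closed, this also holds for $\kappa=(d-1)/r$. With $r^d=V/(n\omega)$, the coefficient of $\sigma$ becomes $dV/r=d\,(n\omega)^{1/d}V^{(d-1)/d}$. □

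**12. PROPOSITION:** *Fix $\Omega$, the norm, $p$ and $q$. If Theorem 11 holds with a number $\omega'\geq0$ in place of $\omega$, even without the inclusions $A^-\subset X\subset A^+$, then $\omega'\ge|\Gamma|$.* □

*Proof:* Let $Q_1,\dots,Q_n$ be disjoint closed cubes of equal volume in $\Omega$, with union $Q$. For $j\ge1$ take
$$F_1(A)=P(A)+j\,\mu(A\setminus Q),\qquad F_{i+1}(A)=-\mu(A\cap Q_i)\quad(1\le i<p).$$
Let $m$ consist of the remaining measures $\mu(\cdot\cap Q_i)$, and let $\sigma=(1,0,\dots,0)$. Mix $Q$ and $\emptyset$ with weights $\alpha$ and $1-\alpha$, so that $V=\alpha\mu(Q)$. We obtain sets $X_j$ with $\mu(X_j\cap Q_i)\ge V/n$ for all $i$, and
$$P(X_j)+j\,\mu(X_j\setminus Q)\le\alpha P(Q)+d\,(n\omega')^{1/d}V^{(d-1)/d}.$$
A subsequence converges to a set $X\subset Q$. Its perimeter obeys the same bound, and $\mu(X\cap Q_i)\ge V/n$.

Wulff's inequality ([11], Theorem 20.8) states that $P(A)\ge d\,|\Gamma|^{1/d}\mu(A)^{(d-1)/d}$ for every non-null $A$ with compact closure in $\Omega$. Hence
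$$P(X)=\sum_iP(X\cap Q_i)\ge d\,(n|\Gamma|)^{1/d}V^{(d-1)/d}.$$
Divide by $V^{(d-1)/d}$ and let $\alpha\to0$. □

**13. Remarks:** a) If $\Gamma$ is a right cylinder over $\Gamma'$, then $\omega=|\Gamma|$ and Theorem 11 is sharp. For the grid perimeter, the error is
$$2d\,n^{1/d}V^{(d-1)/d}.$$
This is exactly the perimeter of $n$ equal cubes of total volume $V$.

b) For the Euclidean norm, the lower bound is the perimeter of $n$ equal balls of total volume $V$. The upper bound is larger by the factor $\rho_d^{1/d}$, where $\rho_d=\omega/|\Gamma|$. The volumes of the unit balls give
$$\rho_1=1,\qquad\rho_2=4/\pi,\qquad\rho_{d+2}=\frac{d+2}{d+1}\,\rho_d .$$
One checks $\rho_d<1.15^d$ directly for $d\le4$, and the recursion extends it to all $d$. The recursion also gives $\rho_d\le d$. So the factor is always below $1.15$, and it tends to $1$.

c) Let $f:\Omega\to[0,1]$ have finite total variation $\int\|Df\|$, and let $g\in L^1(\Omega;\mathbb R^q)$ with $q\ge1$. By the coarea formula, $(\int\|Df\|,\int fg,\int f)$ is the mean of the corresponding vectors for the sets $\{f>t\}$, $0<t<1$. It is therefore a finite convex combination of them. Theorem 11 yields a set $X$ with
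$$\int_Xg=\int fg,\qquad P(X)\le\int\|Df\|+d\,(q\omega)^{1/d}\Big(\int f\Big)^{(d-1)/d}.$$
This is Lyapunov's theorem with a bound on the perimeter that does not depend on $g$. □

## 4. SUBMODULAR SET VECTOR FUNCTIONS AND VECTOR OPTIMIZATION

Suppose that a region to be cultivated must also be fenced. Its yields are integrals over the region. The costs of building and maintaining the fence are integrals over its boundary, with different densities. Such a problem has several nonadditive criteria and budgets, and it falls outside the theory of Morris sequences.

We return to the setting of Section 2 and consider
$$(\mathrm P)\qquad C\text{-}\min\{F(A):A\in\mathcal D\},\qquad\mathcal D=\{A\in\mathcal S:G(A)\in-K,\ m(A)=z\}.$$
The cone $K\subset\mathbb R^k$ and the function $G:\mathcal S\to\mathbb R^k$ satisfy the same hypotheses as $C$ and $F$. We suppose $(F,G)$ coercive, and now put $n=p+k+q-1\ge1$. A set $A_0\in\mathcal D$ is *$C$-minimal* if no $A\in\mathcal D$ satisfies $F(A_0)\in F(A)+C\setminus\{0\}$.

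A *multiplier* is a triple $(a,u,\xi)\in\operatorname{int}C^*\times K^*\times\mathbb R^q$ with $ae=1$. Its Lagrangian is
$$L=aF+uG+\xi(m-z).$$
Following [8], the dual feasible values form the set
$$T^*=\{y\in\mathbb R^p:ay\le\inf_{\mathcal S}L\text{ for some multiplier}\}.$$
Since $L\le aF$ on $\mathcal D$, no point of $T^*$ lies in $F(\mathcal D)+C\setminus\{0\}$. This is weak duality.

**14. THEOREM (duality):** a) *If $y\notin F(\mathcal D)+C$, some multiplier satisfies $ay<\inf L+n\beta(L)$.*

b) *If $A_0$ is $C$-minimal and $\varepsilon>0$, some multiplier satisfies*
$$\big[L(A_0)-\inf L\big]+|uG(A_0)|\le n\beta(L)+\varepsilon.$$
*If this barrier is finite, then $F(A_0)-(n\beta(L)+\varepsilon)e\in T^*$.*

c) *If $p=1$, then, with suprema taken over all multipliers,*
$$\sup\,\inf_{\mathcal S}L\ \le\ \inf_{\mathcal D}F\ \le\ \sup\Big[\inf_{\mathcal S}L+(k+q)\,\beta(L)\Big].\quad□$$

*Proof:* a) The upper image $M$ of $(F,G)$ and $m$, for the cone $C\times K$, is closed by Remark 2. It does not contain $(y,0,z)$. Apply Theorem 5 and divide by $ae$. The barrier is positively homogeneous and is unchanged by adding a constant.

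b) Since $C$ is pointed, $y=F(A_0)-\varepsilon e$ lies outside $F(\mathcal D)+C$. By a), $aF(A_0)<\inf L+n\beta(L)+\varepsilon$. Feasibility gives $aF(A_0)=L(A_0)+|uG(A_0)|$, and both statements follow.

c) The first inequality is weak duality. For the second, apply a) to every $y<\inf_{\mathcal D}F$. □

**15. COROLLARY:** *In the setting of Section 3, let $\mathcal S=\mathcal P$. Let the components of $F$ and $G$ be surface energies whose sum is elliptic, with tensions bounded by the vectors $\sigma^F$ and $\sigma^G$. Put*
$$\Delta=d\,(n\omega)^{1/d}\mu(\Omega)^{(d-1)/d}.$$
*If $A_0$ is $C$-minimal and $\varepsilon>0$, some multiplier satisfies*
$$aF(A_0)\le\inf L+\Delta\,(a\sigma^F+u\sigma^G)+\varepsilon.$$
*In particular, if $\sigma^G=0$, then $F(A_0)-\Delta\sigma^F-\varepsilon e\in T^*$.* □

*Proof:* Let $M$ be as in the preceding proof. Theorem 11 and the closedness of $M$ give
$$\overline{\operatorname{co}}\,M+\Delta(\sigma^F,\sigma^G,0)\subset M.$$
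Since $(F(A_0)-\varepsilon e,0,z)\notin M$, the point
$$\big(F(A_0)-\varepsilon e-\Delta\sigma^F,\ -\Delta\sigma^G,\ z\big)$$
lies outside $\overline{\operatorname{co}}\,M$. So some linear form $(a,u,\xi)$ is strictly smaller at this point than its infimum on $M$. Necessarily $a\in C^*$ and $u\in K^*$.

As $F$ is bounded below, the inequality remains strict when a small element of $\operatorname{int}C^*$ is added to $a$. Dividing by $ae$ gives the multiplier. □

## 5. CONCLUSION

For submodular set vector functions that are lower semicontinuous and bounded below, the failure of cone convexity is controlled by a quantity defined through paths alone. Each dimension of the multiplier space costs at most one barrier, and this count is optimal. Under coercivity, this gives an approximate multiplier rule for every cone-minimal set, proper or not, without Slater's condition.

For surface energies with elliptic sum, the error is explicit and independent of the bulk terms. Its constant is exact for the grid perimeter. For the Euclidean perimeter with $d\ge2$ we have not found the exact constant. It lies between those given by the ball and by its circumscribed cylinder.

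## REFERENCES

1. L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.
2. J.-P. Aubin and I. Ekeland, Estimates of the Duality Gap in Nonconvex Optimization, *Mathematics of Operations Research*, 1976, *1*, pp. 225-245.
3. T. F. Chan, S. Esedoḡlu and M. Nikolova, Algorithms for Finding Global Minimizers of Image Segmentation and Denoising Models, *SIAM Journal on Applied Mathematics*, 2006, *66*, pp. 1632-1648.
4. J. H. Chou, W. S. Hsia and T. Y. Lee, Epigraphs of Convex Set Functions, *Journal of Mathematical Analysis and Applications*, 1986, *118*, pp. 247-254.
5. G. Debreu, Market Equilibrium, *Proceedings of the National Academy of Sciences*, 1956, *42*, pp. 876-878.
6. L. Guth, Minimax Problems Related to Cup Powers and Steenrod Squares, *Geometric and Functional Analysis*, 2009, *18*, pp. 1917-1987.
7. W. S. Hsia and T. Y. Lee, Lagrangian Function and Duality Theory in Multiobjective Programming with Set Functions, *Journal of Optimization Theory and Applications*, 1988, *57*, pp. 239-251.
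8. I. Kouada, Cone Convexity of Measured Set Vector Functions and Vector Optimization, *RAIRO Recherche Opérationnelle*, 1997, *31*, pp. 211-230.
9. E. H. Lieb, On the Lowest Eigenvalue of the Laplacian for the Intersection of Two Domains, *Inventiones Mathematicae*, 1983, *74*, pp. 441-448.
10. A. A. Lyapunov, Sur les fonctions-vecteurs complètement additives, *Izvestiya Akademii Nauk SSSR, Ser. Mat.*, 1940, *4*, pp. 465-478.
11. F. Maggi, *Sets of Finite Perimeter and Geometric Variational Problems*, Cambridge University Press, 2012.
12. E. Michael, Continuous Selections II, *Annals of Mathematics*, 1956, *64*, pp. 562-580.
13. R. J. T. Morris, Optimal Constrained Selection of a Measurable Subset, *Journal of Mathematical Analysis and Applications*, 1979, *70*, pp. 546-562.
14. B. Ricceri, Some Topological Mini-Max Theorems via an Alternative Principle for Multifunctions, *Archiv der Mathematik*, 1993, *60*, pp. 367-377.
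15. W. Stromquist and D. R. Woodall, Sets on Which Several Measures Agree, *Journal of Mathematical Analysis and Applications*, 1985, *108*, pp. 241-248.
16. D. M. Topkis, Minimizing a Submodular Function on a Lattice, *Operations Research*, 1978, *26*, pp. 305-321.
17. M. Udell and S. Boyd, Bounding Duality Gap for Separable Problems with Linear Constraints, *Computational Optimization and Applications*, 2016, *64*, pp. 355-378.
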